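\documentclass[11pt,a4paper]{article}
\usepackage[margin=24mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\En}{\mathsf H}
\newcommand{\cc}{{\mathrm c}}
\newcommand{\stmt}[1]{\par\medskip\noindent\textbf{#1}}
\begin{document}

\begin{center}
{\LARGE\bfseries Capacity of a $K$-User Binary Interference Channel\\[3pt]
with Port Selection and Erasures\par}
\vspace{8pt}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
We determine the capacity regions of a $K$-user binary interference channel in which each receiver reads one of $L$ ports per slot. An unknown equiprobable block state marks the port that carries the desired symbol alone; the other ports carry the sum modulo two of all inputs. Readings are erased independently, with a common retention probability $p$. For all $K,L\ge2$ and every state-averaged joint error threshold below one, we obtain the exact regions of fixed-port, open-loop, and causal policies. With two ports and a threshold below $1/2$, the three sum capacities are $p$, $pK^2/(2K-1)$, and $pK$. In that case we also determine the open-loop region under every switching budget common to the receivers. Two switches attain the whole region. One switch gives sum capacity $p\max\{(K+2)/3,K/2\}$, which is strictly smaller when $K\ge3$. The regions found by Meng are the case $K=L=2$, $p=1$, and the case $K=L=2$, $p<1$ settles the erasure problem left open in that work. For two users and any number of ports, the three regions are also determined under memoryless symmetric binary noise with a finite output alphabet and the same law at both receivers.
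\end{abstract}

\section{Introduction}

Exact capacity regions are rare for interference channels, and rarer still beyond two users. The Han--Kobayashi region~\cite{HK} and the one-bit Gaussian approximation~\cite{ETW} concern a single interferer. With several interferers, a receiver sees only their combination, and the codes can be designed to align within it. This paper gives exact regions, for any number of users, in a binary model whose receivers choose among several ports.

The starting point is the channel of Meng~\cite{Meng}, which has two users and two ports. An unknown block state decides which port is free of interference. For joint error thresholds below $1/2$, Meng found the regions of fixed-port, open-loop, and causal policies. Their sum capacities are $1$, $4/3$, and $2$, and one switch per receiver suffices. When readings are retained with probability $p<1$, that paper determines the causal region and leaves the other two open. Its open-loop inner bound has the constraint $2R_1+R_2\le2p$, whereas its outer bound has $2R_1+pR_2\le2p$ and assumes vanishing error. A companion paper treats a multiple-access model~\cite{MengMAC}.

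Our main result determines the three regions for $K$ users and $L$ ports, for every common retention probability and every error threshold $\epsilon<1$. In the model considered here, one port is clean and the others carry the sum of all $K$ inputs. The threshold enters only through $r=L-\lfloor L\epsilon\rfloor$, the number of states in which decoding must succeed. For $r=2$ and $p=1$, the open-loop region is
\begin{equation}
 R_\ell+\sum_{j\ne\ell}(2R_j-1)_+\le1,\qquad \ell=1,\ldots,K.
 \label{eq:intro}
\end{equation}
The largest symmetric rate is $K/(2K-1)$. For $K\ge3$ this is below the value $2/3$ allowed by the two-user bounds, so a new converse is needed. For $r\ge3$ a further parameter appears: the users may gain by agreeing on parity checks that all of their codewords satisfy.

The converse measures how much of each message remains hidden in the sum of all inputs. Decodability in several states limits this equivocation, and the revealed parts of the messages must fit into the entropy of one sequence. The construction has the same structure. Each user sends an aligned component in a common linear code, together with a private component that its receiver extracts through parity checks. For two ports, the supports of these checks also determine the value of switching. One switch is strictly suboptimal for open-loop observation with three or more users and $\epsilon<1/2$, and two switches always suffice.

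Several ingredients come from earlier work. Predetermined receiver switching underlies blind interference alignment~\cite{WGJ}, whose $K$-user versions have been studied for generic coefficients and linear degrees of freedom~\cite{YSL}. Serving finitely many states with one code is the compound interference problem~\cite{RPV,GJW}. A three-slot code of sum rate $4/3$ appears in~\cite{SGJ} for alternating connectivity known to the transmitters. From~\cite{Meng} we take state identification by pilots, the intersection of the success events of different states, and the use of one linear code in all phases; decoding a sum through a common linear code goes back to~\cite{KM,NG}. Nonvanishing error is handled by a change of measure in the manner of~\cite{TW}, combined with Marton's coupling~\cite{Marton}.

\section{Port Channel and Observation Policies}

Fix $K\ge2$ and $L\ge2$. The messages $M_i\in\{1,\ldots,N_i\}$ are independent and uniform, and $k_i=\log_2N_i$. Transmitter $i$ sends $U_i\in\F_2^n$, without feedback or knowledge of the other messages. Write
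\[
 X=U_1\oplus\cdots\oplus U_K,\qquad J_i=X\oplus U_i.
\]
The state $H$ is uniform on $\{0,\ldots,L-1\}$, constant over the block, and initially unknown to all terminals. In slot $t$, receiver $i$ selects a port $S_{i,t}\in\{0,\ldots,L-1\}$, which carries the bit
\begin{equation}
 U_{i,t}\quad\text{if }S_{i,t}=H,
 \qquad\qquad X_t\quad\text{if }S_{i,t}\ne H.
 \label{eq:port}
\end{equation}
This bit is retained with probability $p\in(0,1]$ and erased otherwise. Erasures are independent across slots and receivers. The messages, the state, the erasures, and the collection of common and private random seeds are mutually independent. Receivers do not cooperate. For $K=L=2$, this is the model of~\cite{Meng}.

An \emph{open-loop} policy chooses its port sequence from the seeds alone. A \emph{fixed-port} policy is an open-loop policy whose sequence is constant. A \emph{causal} policy may also use the receiver's past readings. A \emph{switch} is a slot with $S_{i,t}\ne S_{i,t-1}$, and a switching budget applies to every receiver and every realization.

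Let $\epsilon_n$ be the probability that at least one message is decoded incorrectly, averaged over the state. A rate vector is $\epsilon$-achievable if some code sequence has $\limsup\epsilon_n\le\epsilon$ and $\liminf k_i/n\ge R_i$ for all $i$. The closures of the achievable sets are $\mathcal C_{\rm fix}$, $\mathcal C_{\rm ol}$, and $\mathcal C_{\rm act}$. Maximal error takes the worst message tuple and still averages over the state. Our converses use average error and our constructions control maximal error, so every result holds under both criteria.

Some arguments apply to \emph{symmetric noise}. By this we mean that the bit $x$ in~\eqref{eq:port} is read as $(T,x\oplus Z)$, where the pairs $(T,Z)$ take finitely many values and are independent and identically distributed over slots and receivers. The single-link capacity is $C=1-\En(Z\mid T)$, where $\En$ denotes entropy in bits. The binary symmetric channel is an example. So is the erasure channel, with $C=p$, once each erased bit is replaced by a fair coin.

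\section{Observation-Policy Capacity of the $K$-User Channel}

For an integer $r\ge2$, define
\begin{align}
 \psi_r(x,w)&=\max\Bigl\{0,\ x-\frac1r,\ \frac{rx-1-(r-2)w}{r-1}\Bigr\},\label{eq:psi}\\
 \mathcal P_{K,r}&=\Bigl\{R\ge0:\ \text{for some }w\ge0,\quad
 w+R_\ell+\sum_{j\ne\ell}\psi_r(R_j,w)\le1\ \text{ for all }\ell\Bigr\}.\label{eq:P}
\end{align}
The admissible pairs $(R,w)$ form a bounded rational polytope, and $\mathcal P_{K,r}$ is closed under decreasing coordinates. Since $\psi_2(x,w)=(2x-1)_+$, the region $\mathcal P_{K,2}$ is given by~\eqref{eq:intro}.

\stmt{Theorem 1 (Capacity regions with erasures).}
Let $K,L\ge2$, $0<p\le1$, and $0\le\epsilon<1$, and put $r=L-\lfloor L\epsilon\rfloor$. If $r\ge2$, then
\begin{align}
 \mathcal C_{\rm fix}&=\{R\ge0:R_1+\cdots+R_K\le p\},\\
 \mathcal C_{\rm ol}&=p\,\mathcal P_{K,r},\\
 \mathcal C_{\rm act}&=[0,p]^K.
\end{align}
The open-loop region is attained with fewer than $r^K$ switches per receiver, and the causal region with at most $L-1$. If $r=1$, all three regions equal $[0,p]^K$.

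\stmt{Corollary 1 (Open-loop sum capacity).}
In the setting of Theorem 1 with $r\ge2$, the open-loop sum capacity is
\begin{equation}
 \begin{cases}
 \displaystyle pK\,\frac{K+r-2}{Kr-1},&K=2\text{ or }r=2,\\[10pt]
 \displaystyle \frac{pK}{r}\left[1+\frac{(r-1)(r-2)}{K(r-2)+1}\right],&K\ge3\text{ and }r\ge3.
 \end{cases}
 \label{eq:sum}
\end{equation}

\begin{proof}
The region is convex and symmetric, so it suffices to maximize $\rho$ subject to $(\rho,\ldots,\rho)\in\mathcal P_{K,r}$. With $\sigma=(K-2)(r-2)-1$, the constraints are
\[
 w+\rho\le1,\qquad w+K\rho\le\frac{K+r-1}{r},\qquad
 (Kr-1)\rho\le K+r-2+\sigma w.
\]
If $K=2$ or $r=2$, then $\sigma<0$ and the third constraint gives $\rho\le(K+r-2)/(Kr-1)$. This value is feasible with $w=0$, because $K+r-1\le Kr$. Otherwise $\sigma\ge0$, and adding $\sigma$ times the second constraint to the third eliminates $w$. The resulting bound is attained, since both constraints are tight and the first holds at
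\[
 w=\frac{r-1}{r[K(r-2)+1]},\qquad \rho=\frac1r+(r-2)w.\qedhere
\]
\end{proof}

The rest of this section proves Theorem 1. We assume $r\ge2$ until Section~\ref{sec:rest}.

\subsection{Reduction to Simultaneously Decodable States}

Fano's inequality does not give a sharp bound at a fixed positive error. We therefore condition on correct decoding in $r$ states and then restore the independence of the noise. We use Marton's inequality~\cite{Marton}: if $P$ is a product law on the $n$th power of a finite set and $Q$ is any law on that space, some coupling of $P$ and $Q$ has expected Hamming distance at most $\sqrt{nD(Q\Vert P)}$, with divergence in bits.

\stmt{Lemma 1 (Common-success reduction).}
Consider erasures or symmetric noise, and fix $\epsilon'$ with $L\epsilon'<L-r+1$. There are a constant $\lambda$ and a sequence $\eta_n=O(\sqrt n\log n)$ with the following property for large $n$. Every open-loop code with $\epsilon_n\le\epsilon'$ admits a realization of its seeds, a set $\mathcal H$ of $r$ states, and a law $Q_M$ of $M=(M_1,\ldots,M_K)$ such that
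\begin{equation}
 \En(M)\ge\sum_ik_i-\lambda,\qquad
 \En(M_i\mid Y_i^h)\le\eta_n\quad\text{for all }i\text{ and }h\in\mathcal H.
 \label{eq:reduction}
\end{equation}
Here $M\sim Q_M$, and $Y_i^h$ is the output of receiver $i$ in state $h$ when the noise has its original law and is independent of $M$.

\begin{proof}
Fix seeds for which the error is at most $\epsilon'$. Let $\Xi_i$ be the noise sequence of receiver $i$, and run the code in all $L$ states with the same $(M,\Xi_1,\ldots,\Xi_K)$. The expected number of states with a decoding error is at most $L\epsilon'$. By Markov's inequality, at least $r$ states are free of error with probability at least $1-L\epsilon'/(L-r+1)$. Hence there is a set $\mathcal H$ of $r$ states in which all receivers succeed simultaneously with probability at least
\[
 2^{-\lambda}:=\binom Lr^{-1}\Bigl(1-\frac{L\epsilon'}{L-r+1}\Bigr).
\]
Let $Q$ be the original law $P$ conditioned on this event. Then $Q\le2^\lambda P$ pointwise, which proves the first inequality.

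The same pointwise bound and the chain rule show that the average of $D(Q_{\Xi_i\mid M}\Vert P_{\Xi_i})$ under $Q_M$ is at most $\lambda$. Apply Marton's inequality for each value of $M$, and then Jensen's inequality. This gives a noise sequence $\Xi_i'\sim P_{\Xi_i}$, independent of $M$, that differs from $\Xi_i$ in at most $n\tau$ positions on average, where $\tau=\sqrt{\lambda/n}$.

For $h\in\mathcal H$, let $\bar Y$ and $Y_i^h$ be the outputs produced by $\Xi_i$ and $\Xi_i'$. The ports are predetermined, so these outputs differ only where the noise sequences differ. Under $Q$, the message $M_i$ is a function of $\bar Y$. Let $\mathcal Y$ be the output alphabet and $h_2$ the binary entropy function. For $\tau\le1/2$, Fano's inequality in each coordinate and concavity give
\[
 \En(M_i\mid Y_i^h)\le\En(\bar Y\mid Y_i^h)
 \le n\bigl[h_2(\tau)+\tau\log_2|\mathcal Y|\bigr]=:\eta_n.\qedhere
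\]
\end{proof}

Since $L\epsilon<L-r+1$, the lemma applies for large $n$ to every open-loop code sequence with $\limsup\epsilon_n\le\epsilon$. All entropies in the open-loop converses refer to the law it supplies. We write $a\lesssim b$ if $a\le b+O(\lambda+\eta_n)$, with a constant depending only on $K$ and $L$.

The messages are now dependent, but only slightly. Let $M_{-i}$ denote the messages other than $M_i$. The first inequality in~\eqref{eq:reduction} and $\En(M_j)\le k_j$ imply
\begin{equation}
 \En(M_i\mid M_{-i})\ge k_i-\lambda,\qquad
 \En(M_{-i})\ge\sum_{j\ne i}k_j-\lambda,\qquad
 I(M_i;M_{-i})\le\lambda.
 \label{eq:near}
\end{equation}

\subsection{An Outer Bound for Open-Loop Observation}
\label{sec:outer}

Return to the erasure channel, and write $[n]=\{1,\ldots,n\}$. Each bound in~\eqref{eq:reduction} involves only one receiver. We may therefore use one retention set $E\subseteq[n]$, independent of $M$, for all receivers and states. \emph{Entropies and mutual informations in the erasure converses are conditional on $E$.} For a sequence $V$, let $V[B]$ be its restriction to $B\cap E$, and write $V[*]$ when $B=[n]$. Thus $\En(V[B])\le p|B|$.

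Let $A_{i,h}=\{t:S_{i,t}=h\}$, so that $Y_i^h=(U_i[A_{i,h}],X[A_{i,h}^\cc])$. Define the equivocation of each message and the entropy deficit of the sum by
\begin{equation}
 \gamma_i=\En(M_i\mid X[*])\in[0,k_i],\qquad \omega=pn-\En(X[*])\in[0,pn].
\end{equation}

\stmt{Lemma 2 (Entropy budget of the sum).}
For every user $\ell$ and every $B\subseteq[n]$,
\begin{equation}
 \En(U_\ell[B])+\sum_{j\ne\ell}I(M_j;X[B])\lesssim\En(X[B])\le p|B|.
 \label{eq:budgetB}
\end{equation}
Moreover,
\begin{equation}
 \omega+k_\ell+\sum_{j\ne\ell}(k_j-\gamma_j)\lesssim pn.
 \label{eq:budget}
\end{equation}

\begin{proof}
Expand $\En(X[B])=I(M_{-\ell};X[B])+\En(U_\ell[B]\mid M_{-\ell})$. By~\eqref{eq:near} and subadditivity of conditional entropy, the first term is at least $\sum_{j\ne\ell}I(M_j;X[B])-\lambda$. The second is at least $\En(U_\ell[B])-\lambda$. This proves~\eqref{eq:budgetB}.

For $h\in\mathcal H$, the pair $(U_\ell[*],M_{-\ell})$ determines $Y_\ell^h$. Hence
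\[
 \En(U_\ell[*])\ge I(M_\ell;U_\ell[*]\mid M_{-\ell})\ge k_\ell-\lambda-\eta_n.
\]
Also $I(M_j;X[*])\ge k_j-\lambda-\gamma_j$. Taking $B=[n]$ gives~\eqref{eq:budget}.
\end{proof}

We next need a form of Han's inequality. If $\varphi$ is submodular on the subsets of $[n]$ and $A_1,\ldots,A_s$ are disjoint, then
\begin{equation}
 \sum_{a=1}^s\varphi(A_a^\cc)\ge(s-1)\varphi([n])+\varphi\bigl((A_1\cup\cdots\cup A_s)^\cc\bigr).
 \label{eq:han}
\end{equation}
This follows by induction, since $(A_1\cup\cdots\cup A_{s-1})^\cc$ and $A_s^\cc$ have union $[n]$.

\stmt{Lemma 3 (Equivocation bounds).}
For every user $i$ and every $g\in\mathcal H$,
\begin{equation}
 \gamma_i\lesssim\En(U_i[A_{i,g}]\mid X[A_{i,g}])\le\En(J_i[A_{i,g}])\le p|A_{i,g}|.
 \label{eq:equiv1}
\end{equation}
Furthermore,
\begin{equation}
 (r-1)\gamma_i\lesssim pn-k_i+(r-2)\omega.
 \label{eq:equiv2}
\end{equation}

\begin{proof}
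The pair $(X[*],U_i[A_{i,g}])$ determines $Y_i^g$, so $\gamma_i\le\En(U_i[A_{i,g}]\mid X[*])+\eta_n$. Given $X[A_{i,g}]$, the sequences $U_i[A_{i,g}]$ and $J_i[A_{i,g}]$ determine each other. This proves~\eqref{eq:equiv1}.

Put $\varphi(B)=\En(J_i[B])$, which is monotone and submodular. For $h\in\mathcal H$,
\[
 pn\ge\En(Y_i^h)=I(M_i;Y_i^h)+\En(J_i[A_{i,h}^\cc]\mid M_i)
 \gtrsim k_i+\varphi(A_{i,h}^\cc),
\]
where the last step uses~\eqref{eq:reduction}, \eqref{eq:near}, and the fact that $J_i$ is a function of $M_{-i}$. Sum over the $r-1$ states $h\in\mathcal H\setminus\{g\}$. Their sets $A_{i,h}$ are disjoint and avoid $A_{i,g}$, so~\eqref{eq:han} gives
\begin{equation}
 (r-1)(pn-k_i)\gtrsim(r-2)\varphi([n])+\varphi(A_{i,g}).
 \label{eq:summed}
\end{equation}
Here $\varphi(A_{i,g})\gtrsim\gamma_i$ by~\eqref{eq:equiv1}, and
\[
 \varphi([n])\ge\En(X[*]\mid M_i)=\En(X[*])+\gamma_i-\En(M_i)\ge pn-\omega+\gamma_i-k_i.
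\]
Substitution into~\eqref{eq:summed} proves~\eqref{eq:equiv2}.
\end{proof}

Some $g\in\mathcal H$ has $|A_{i,g}|\le n/r$, so $\gamma_i\lesssim pn/r$. Together with $\gamma_i\le k_i$ and~\eqref{eq:equiv2}, this gives
\[
 k_i-\gamma_i\gtrsim pn\,\psi_r\Bigl(\frac{k_i}{pn},\frac{\omega}{pn}\Bigr).
\]
Insert these bounds into~\eqref{eq:budget} and divide by $pn$. All normalized quantities are bounded, again by~\eqref{eq:budget}. Along a convergent subsequence we obtain~\eqref{eq:P} with $w=\lim\omega/(pn)$. Therefore $\mathcal C_{\rm ol}\subseteq p\mathcal P_{K,r}$, for arbitrary encoders and any number of switches.

\subsection{Linear Schemes and Parity Checks}

Let $\F$ be a finite field of characteristic two. An \emph{$r$-state linear scheme} of length $m$ assigns to each user a subspace $\mathcal U_i\subseteq\F^m$ and a partition $A_{i,0},\ldots,A_{i,r-1}$ of the slots. For every $i$ and $h$, and all $u_j\in\mathcal U_j$, the word $u_i$ must be determined by $u_i$ on $A_{i,h}$ together with $\sum_ju_j$ on $A_{i,h}^\cc$. The rates of the scheme are $R_i=\dim\mathcal U_i/m$.

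\stmt{Lemma 4 (Transfer to the noisy channel).}
Suppose an $r$-state linear scheme has rate vector $R$. Under symmetric noise of capacity $C$, the vector $CR$ is achievable by open-loop codes with maximal error at most $(L-r)/L+o(1)$. These codes make the same number of switches as the scheme.

\begin{proof}
Assume $C>0$. Replace each slot by a long phase, with receiver $i$ at port $h$ during the phases in $A_{i,h}$. Each phase begins with repetitions of a two-slot pilot in which user 1 sends $10$, user 2 sends $01$, and the others send $00$. The sum $11$ differs from every user's own pilot. A growing but sublinear number of repetitions therefore tells each receiver, with vanishing error, whether that phase is clean.

Binary linear codes achieve the capacity of a symmetric binary-input channel, with vanishing maximal error~\cite[Section~6.2]{Gallager}. Use one such code for all users and phases, and identify its message space additively with $\F^\nu$. Run $\nu$ copies of the scheme, encoding in each phase the $\nu$ symbols of the corresponding slot. By linearity, a receiver decodes its own symbols in a clean phase and the sum of all users' symbols in any other phase. If $H<r$, its clean phases are $A_{i,H}$, and the scheme recovers its message.
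\end{proof}

Since $(L-r)/L\le\epsilon$, it remains to construct linear schemes. We specify them by parity checks. For a subspace $W\subseteq\F^m$, let $W|_A$ denote its restriction to the slots in $A$. The annihilator of $W^\perp|_A$ consists of the vectors of $W$ supported in $A$, so
\begin{equation}
 \dim W^\perp|_A=|A|-\dim W+\dim W|_{A^\cc}.
 \label{eq:dual}
\end{equation}

\stmt{Lemma 5 (Parity-check construction).}
Let $|\F|>r$. Let $W_1,\ldots,W_K\subseteq\F^m$ be subspaces containing a common subspace $W_0$, and put $W=\sum_iW_i$. Suppose that $\dim(W_i/W_0)=md_i$ and $\dim(W/W_0)=m\sum_id_i$. Suppose also that, for every $i$ and every $A=A_{i,h}$,
\begin{enumerate}
\item[(a)] $W_i$ is spanned by $W_0$ and by vectors of $W_i$ that vanish on $A$ or on $A^\cc$;
\item[(b)] $\dim W^\perp|_A\ge mc_i$, where $mc_i$ is a nonnegative integer.
\end{enumerate}
Then there is an $r$-state linear scheme with these partitions and rates $c_i+d_i$.

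\begin{proof}
First choose a subspace $V_i\subseteq W^\perp$ of dimension $mc_i$ that restricts injectively to every $A_{i,h}$. Its basis can be chosen one vector at a time. By (b), each state excludes a proper subspace of $W^\perp$ at each step, and $r<|\F|$ proper subspaces cannot cover $W^\perp$.

The quotients $W_j/W_0$ are independent. A dual basis therefore supplies a subspace $G_i$ of dimension $md_i$ that is orthogonal to every $W_j$ with $j\ne i$, including $W_0$, and whose elements are determined by their inner products with $W_i$. Set $\mathcal U_i=V_i\oplus G_i$.

Receiver $i$ can compute $\langle f,u_i\rangle$ for each spanning vector $f$ in (a). If $f\in W_0$, the value is zero. If $f$ vanishes on $A^\cc$, it involves only clean readings. If $f\in W_i$ vanishes on $A$, the value equals $\langle f,\sum_ju_j\rangle$, because the other users' words are orthogonal to $W_i$. These values determine the $G_i$ component of $u_i$. Subtracting it from the readings on $A$ determines the $V_i$ component.
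\end{proof}

For example, three users can each send three bits $a_i,b_i,z_i$ in five binary slots when $r=2$:
\begin{center}
\begin{tabular}{lccccc}
\toprule
Input & Slot 1 & Slot 2 & Slot 3 & Slot 4 & Slot 5\\
\midrule
$u_1$ & $a_1\oplus z_1$ & $b_1$ & $a_1\oplus b_1$ & $a_1$ & $b_1$\\
$u_2$ & $a_2\oplus z_2$ & $b_2\oplus z_2$ & $a_2\oplus b_2$ & $a_2$ & $b_2$\\
$u_3$ & $a_3$ & $b_3$ & $a_3\oplus b_3$ & $a_3$ & $b_3\oplus z_3$\\
\bottomrule
\end{tabular}
\end{center}
Receiver $i$ uses port 1 in slots $i,i+1,i+2$ and port 0 elsewhere. In either state, its three port-1 readings add up to $z_i$. The clean readings then give $a_i$ and $b_i$. The sum rate $9/5$ meets~\eqref{eq:sum}.

\subsection{Open-Loop Coding for the Full Region}

The general construction needs checks of the largest possible rank on several sets of slots. We use the matroid union theorem of Edmonds and Nash-Williams~\cite[Chapter~42]{Schrijver}. For matroids on a finite set $\Omega$ with rank functions $\rho_a$, the largest total size of disjoint sets $I_a$, each independent in its own matroid, is $\min_{B\subseteq\Omega}\{|\Omega\setminus B|+\sum_a\rho_a(B)\}$.

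\stmt{Lemma 6 (Rank of symmetric check families).}
Let $\Phi_1,\ldots,\Phi_s\subseteq\F^\Omega$ be subspaces invariant under a permutation group that is transitive on $\Omega$. There are $g_1,\ldots,g_s\in\F^\Omega$ such that, with pointwise products,
\[
 \dim\sum_ag_a\Phi_a=\min\Bigl\{|\Omega|,\sum_a\dim\Phi_a\Bigr\}.
\]

\begin{proof}
The right side is an upper bound for every choice of multipliers. The function $\rho_a(B)=\dim\Phi_a|_B$ is a matroid rank function. The image of a basis under a uniformly random group element is again a basis, and it meets $B$ in $|B|\dim\Phi_a/|\Omega|$ points on average. Hence $\rho_a(B)\ge|B|\dim\Phi_a/|\Omega|$. It follows that $|\Omega\setminus B|+\sum_a\rho_a(B)$ is at least a convex combination of $|\Omega|$ and $\sum_a\dim\Phi_a$. The union theorem gives disjoint independent sets $I_a$ of the required total size. Take $g_a$ to be the indicator of $I_a$. Then $g_a\Phi_a$ consists of all vectors supported in $I_a$.
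\end{proof}

\paragraph{Rate allocation.}
It suffices to treat a rational pair $(R,w)$ satisfying~\eqref{eq:P}. Put
\[
 d_i=\psi_r(R_i,w),\qquad c_i=R_i-d_i,\qquad D=\sum_id_i,\qquad
 e_i=\frac{\bigl(d_i-(r-2)w\bigr)_+}{r}.
\]
Since $R_i\le1$, we have $c_i\ge0$. There is a rational $w_i\in[0,w]$ with $d_i=(r-2)w_i+re_i$. We claim that
\begin{equation}
 c_i\le\min\{1-w-D,\ 1/r-e_i\}.
 \label{eq:ci}
\end{equation}
The first bound is~\eqref{eq:P} with $\ell=i$. If $e_i=0$, the second follows from $d_i\ge R_i-1/r$. If $e_i>0$, the last entry in~\eqref{eq:psi} gives $r(c_i+e_i)=rR_i-(r-1)d_i-(r-2)w\le1$.

\paragraph{Slots and function spaces.}
Index the slots by $x=(x_1,\ldots,x_K,y)\in\Omega=\Z_r^K\times\Z_{m'}$. Choose $m'$ so that $m=|\Omega|$ clears all denominators, and let $A_{i,h}=\{x:x_i=h\}$. In lexicographic order, each receiver switches fewer than $r^K$ times.

Choose $\F$ to contain an element $\zeta$ with $\zeta^r=1$ and $\sum_{s=0}^{r-1}\zeta^s=0$. We may take $\zeta=1$ for even $r$ and a primitive $r$th root of unity for odd $r$. The space
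\[
 \mathcal F=\Bigl\{f:\Z_r\to\F\ :\ \sum_s\zeta^sf(s)=0\Bigr\}
\]
has dimension $r-1$, contains the constants, and is invariant under cyclic shifts. Its restriction to any $r-1$ points is the space of all functions on those points. Let $\mathcal F_i$ consist of the functions $x\mapsto f(x_i)$ with $f\in\mathcal F$, and let $\Psi_i$ consist of all functions of $x_i$.

For $1\le a\le mw$, let $\Phi_a$ be the sum of the constants and of those $\mathcal F_i$ for which $a\le mw_i$. Functions of different coordinates are independent modulo constants, so
\[
 \dim\Phi_a=1+(r-2)\,|\{i:a\le mw_i\}|.
\]
Form the family consisting of all $\Phi_a$ and of $me_i$ copies of $\Psi_i$ for each $i$. Its dimensions add up to $m(w+D)\le m$, and its members are invariant under the translations of $\Omega$.

Now restrict the family to $A_{i,h}^\cc$, which is again a product set. Each copy of $\Psi_i$ loses one dimension, and every other member keeps its dimension. The total becomes $m(w+D-e_i)$. Both $\mathcal F_i$ and $\Psi_i$ restrict to the space of all functions of $x_i\ne h$. The restricted members are thus invariant under all permutations of the $r-1$ remaining values of $x_i$ and under translations of the other coordinates. This group is transitive on $A_{i,h}^\cc$.

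\paragraph{The checks.}
Attach a multiplier in $\F^\Omega$ to each member of the family, and set
\begin{equation}
 W_0=\operatorname{span}\{g_a:a\le mw\},\qquad
 W_i=W_0+\sum_{a\le mw_i}g_a\mathcal F_i+\sum_{b\le me_i}g_{i,b}\Psi_i.
\end{equation}
Then $W=\sum_ag_a\Phi_a+\sum_{i,b}g_{i,b}\Psi_i$. Apply Lemma 6 separately to $\Omega$ and to each $A_{i,h}^\cc$. In each case, some minor of the stated size is a nonzero polynomial in the entries of the multipliers. The product of these finitely many polynomials has a nonzero value over a sufficiently large extension of $\F$. Over that field, which we take of size greater than $r$, one choice of multipliers gives
\begin{equation}
 \dim W=m(w+D),\qquad
 \dim W|_{A_{i,h}^\cc}=m\min\{1-1/r,\ w+D-e_i\}
 \label{eq:ranks}
\end{equation}
for all $i$ and $h$.

By construction, $\dim W_0\le mw$ and $\dim(W_i/W_0)\le m[(r-2)w_i+re_i]=md_i$. The first equality in~\eqref{eq:ranks} forces equality in all these bounds. This verifies the dimension hypotheses of Lemma 5.

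For condition (a), let $f\in\mathcal F$ and $a\le mw_i$, and write
\[
 g_af(x_i)=f(h)g_a+g_a\bigl(f(x_i)-f(h)\bigr).
\]
The first term belongs to $W_0$. The second belongs to $W_i$ and vanishes on $A_{i,h}$. Also, $g_{i,b}\Psi_i$ is spanned by the vectors $g_{i,b}\mathbf 1\{x_i=s\}$, each of which vanishes on $A_{i,h}$ or on its complement. For condition (b), equations~\eqref{eq:dual}, \eqref{eq:ranks}, and~\eqref{eq:ci} give
\[
 \dim W^\perp|_{A_{i,h}}=m\min\{1-w-D,\ 1/r-e_i\}\ge mc_i.
\]
Lemma 5 yields a linear scheme of rate $R$. By Lemma 4, $C\mathcal P_{K,r}$ is achievable under any symmetric noise. In particular, $\mathcal C_{\rm ol}=p\mathcal P_{K,r}$ for erasures.

\subsection{Fixed Ports and Causal Observation}
\label{sec:rest}

A fixed-port receiver has $A_{i,g}=\varnothing$ for some $g\in\mathcal H$, because $r\ge2$. Then~\eqref{eq:equiv1} gives $\gamma_i\lesssim0$ for every $i$, and~\eqref{eq:budget} gives $\sum_ik_i\lesssim pn$. Time division, with inactive users sending zero, attains this bound in every state.

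The remaining arguments adapt those of~\cite{Meng} and hold under any symmetric noise. A causal receiver tests the ports in order with the pilots of Lemma 4 and stays at the first one found to be clean. It switches at most $L-1$ times. Single-user codes then achieve $[0,C]^K$ with vanishing error. If $r=1$, the receivers may instead remain at port 0. The same rates are then achieved with error at most $(L-1)/L+o(1)\le\epsilon+o(1)$.

For the converse, consider any causal policy, and fix the seeds, the state, and $M_{-i}$. The decision of receiver $i$ is a function of $T^n$ and its $n$ output bits. Given $M_i$ and $T^n$, these bits are in bijection with $Z^n$, since each port is determined by earlier readings. For $\xi>0$, the law of large numbers gives $P(Z^n\mid T^n)\le2^{-n(1-C-\xi)}$ with probability tending to one. Summing over the $2^n$ output strings, each of which is decoded to one message, yields
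\begin{equation}
 \Pr\{\widehat M_i=M_i\}\le\frac{2^{n(C+\xi)}}{N_i}+o(1).
\end{equation}
Thus $R_i\le C$ for every $\epsilon<1$. Taking $C=p$ completes the proof of Theorem 1.\hfill$\square$

\section{Open-Loop Capacity under a Switching Budget}

For two ports, the open-loop region can be determined under every switching budget. A budget of zero gives the fixed-port region. Define
\begin{equation}
 \begin{split}
 \mathcal Q_K=\Bigl\{R\ge0:\ &\text{for some }c\in[0,\tfrac12],\quad \max_iR_i\le1-c\\
 &\text{and}\quad\sum_i(R_i-c)_+\le\min\{1-c,\ 2-4c\}\Bigr\}.
 \end{split}
 \label{eq:Q}
\end{equation}
The admissible pairs $(R,c)$ again form a bounded rational polytope.

\stmt{Theorem 2 (One and two switches).}
Let $K\ge2$, $L=2$, $0<p\le1$, and $0\le\epsilon<1/2$. With at most one switch per receiver, the open-loop capacity region is $p\mathcal Q_K$. With any budget of at least two switches, it is $p\mathcal P_{K,2}$. The respective sum capacities are
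\begin{equation}
 p\max\Bigl\{\frac{K+2}{3},\frac K2\Bigr\}
 \qquad\text{and}\qquad \frac{pK^2}{2K-1}.
\end{equation}
They coincide for $K=2$, and the first is strictly smaller for every $K\ge3$.

\medskip
The sum capacities follow from the regions. The second is Corollary 1. In $\mathcal Q_K$, the sum rate is at most $Kc+\min\{1-c,2-4c\}$, which is largest at $c=1/3$ or $c=1/2$. These two values are attained by $(\frac23,\frac23,\frac13,\ldots,\frac13)$ and $(\frac12,\ldots,\frac12)$. Table~\ref{tab:sum} lists the first cases.

\begin{table}[ht]
\centering
\caption{Sum capacities divided by $p$, for two ports and $\epsilon<1/2$.}
\label{tab:sum}
\begin{tabular}{lcccc}
\toprule
Policy & $K=2$ & $K=3$ & $K=4$ & $K=5$\\
\midrule
Fixed port & $1$ & $1$ & $1$ & $1$\\
Open loop, one switch & $4/3$ & $5/3$ & $2$ & $5/2$\\
Open loop, two or more switches & $4/3$ & $9/5$ & $16/7$ & $25/9$\\
Causal, one switch & $2$ & $3$ & $4$ & $5$\\
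\bottomrule
\end{tabular}
\end{table}

\subsection{An Outer Bound for One Switch}

We use the notation of Section~\ref{sec:outer}, with $\mathcal H=\{0,1\}$. The two port sets of receiver $i$ are a prefix $B_i$ of $[n]$, possibly empty, and its complement. Relabel the users so that $B_1\subseteq\cdots\subseteq B_K$. Define
\begin{gather*}
 \alpha_i=I(M_i;X[B_i]),\qquad \beta_i=I(M_i;X[B_i^\cc]),\\
 \kappa_i=\min\bigl\{\En(U_i[B_i])-\alpha_i,\ \En(U_i[B_i^\cc])-\beta_i\bigr\},
 \qquad\kappa=\max_i\kappa_i.
\end{gather*}
We first show that
\begin{equation}
 \gamma_i\lesssim\kappa_i,\qquad k_i\lesssim\kappa_i+\alpha_i+\beta_i.
 \label{eq:kappa}
\end{equation}
Let $B$ be either $B_i$ or $B_i^\cc$. By~\eqref{eq:near},
\[
 I(M_i;X[B])-I(U_i[B];X[B])=I(M_i;J_i[B]\mid U_i[B])\le\lambda.
\]
Hence~\eqref{eq:equiv1} gives $\gamma_i\lesssim\En(U_i[B])-I(M_i;X[B])$. Decoding in the state where $B$ is clean gives
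\[
 k_i\lesssim I(M_i;U_i[B],X[B^\cc])\le\En(U_i[B])+I(M_i;X[B^\cc]).
\]
Minimizing each bound over the two choices of $B$ proves~\eqref{eq:kappa}.

Now use the nesting of the prefixes. For $j\le i$, we have $I(M_j;X[B_i])\ge\alpha_j$ and $\En(U_j[B_i])\ge\kappa_j+\alpha_j$. The analogous bounds with $\beta_j$ hold on $B_i^\cc$ for $j\ge i$. Thus~\eqref{eq:budgetB} gives
\[
 \kappa_\ell+\sum_{j\le i}\alpha_j\lesssim p|B_i|\quad(\ell\le i),\qquad
 \kappa_\ell+\sum_{j\ge i}\beta_j\lesssim p|B_i^\cc|\quad(\ell\ge i).
\]
An index attaining $\kappa$ is admissible in at least one of these inequalities. Use $\ell=i$ in the other and add:
\begin{equation}
 \kappa+\kappa_i+\sum_{j\le i}\alpha_j+\sum_{j\ge i}\beta_j\lesssim pn.
 \label{eq:nested}
\end{equation}

Pass to a subsequence on which the ordering of the users is fixed and $k_i,\alpha_i,\beta_i,\kappa$, divided by $pn$, converge. Call the limits $\bar R_i,\bar\alpha_i,\bar\beta_i,c$. Equation~\eqref{eq:kappa} gives $c\ge0$, and~\eqref{eq:nested} at an index attaining $\kappa$ gives $c\le1/2$. The two equations also give
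\begin{equation}
 \bar R_i-c\le\bar\alpha_i+\bar\beta_i,\qquad
 \bar R_i+c+\sum_{j<i}\bar\alpha_j+\sum_{j>i}\bar\beta_j\le1.
 \label{eq:limit}
\end{equation}
In particular, $\bar R_i\le1-c$.

Let $\mathcal I=\{j:\bar R_j>c\}$ and $D=\sum_{j\in\mathcal I}(\bar R_j-c)$. If $|\mathcal I|\le1$, then $D\le1-2c\le\min\{1-c,2-4c\}$. Suppose $|\mathcal I|\ge2$. Since $k_j-\gamma_j\gtrsim(k_j-\kappa)_+$, inequality~\eqref{eq:budget} with $\ell\in\mathcal I$ gives $c+D\le1$. Next, add the second inequality in~\eqref{eq:limit} for the smallest element $i$ and the largest element $i'$ of $\mathcal I$:
\[
 2\ge\bar R_i+\bar R_{i'}+2c+\sum_{i<j<i'}(\bar\alpha_j+\bar\beta_j)\ge D+4c.
\]
Hence $\bar R\in\mathcal Q_K$. Since $\mathcal Q_K$ is closed under decreasing coordinates, the outer bound follows.

\subsection{Coding with One Switch}

Both remaining constructions use Lemma 5 with $W_0=0$. Identify the $m$ slots with equal subintervals of $[0,1)$, and choose $m$ to clear all denominators. Each check of user $i$ is supported in one of that user's two port sets, so condition (a) holds.

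Treat the entries within these supports as independent variables. If $s$ checks can be assigned to distinct slots of a set $B$, each within its own support, the corresponding minor is a nonzero polynomial. Over a sufficiently large field, finitely many such minors can be made nonzero together. Each assignment then gives $\dim W|_B\ge s$.

Let $(R,c)$ be a rational pair satisfying~\eqref{eq:Q}. Put $d_i=(R_i-c)_+$ and $D=\sum_id_i$, so that
\[
 d_i\le1-2c,\qquad D/2\le1-2c,\qquad c+D\le1.
\]
Lay intervals of lengths $d_1,\ldots,d_K$ end to end in $[0,D]$. Let $d_i^{\rm R}$ be the length of the part of the $i$th interval inside $[0,D/2]$, and put $d_i^{\rm L}=d_i-d_i^{\rm R}$. Set
\[
 a_i=\sum_{j\le i}d_j^{\rm L},\qquad b_i=\sum_{j\ge i}d_j^{\rm R}.
\]
Both numbers are at most $D/2$. If both are positive, the $i$th interval contains $D/2$ and $a_i+b_i=d_i$. In every case, $a_i+b_i\le1-2c$.

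Receiver $i$ switches at $t_i=c+a_i$, so $c\le t_i\le1-c-b_i$. Let $W_i$ be spanned by $md_i^{\rm L}$ checks supported in $[0,t_i)$ and $md_i^{\rm R}$ checks supported in $[t_i,1)$. For $(x,y)=(c,0)$ or $(0,c)$, assign these two groups to
\[
 [x+a_i-d_i^{\rm L},\ x+a_i)
 \qquad\text{and}\qquad
 [1-y-b_i,\ 1-y-b_i+d_i^{\rm R}).
\]
These intervals lie in the required supports. As $i$ varies, they tile $[x,x+D/2)$ and $[1-y-D/2,1-y)$, which are disjoint because $c+D\le1$.

The first assignment avoids $[0,c)$, and the second avoids $[1-c,1)$. Thus $\dim W=mD$, and $W$ keeps this dimension when either interval is deleted. By~\eqref{eq:dual}, the restriction of $W^\perp$ to either interval has dimension $mc$. Every port set contains one of the two intervals, so condition (b) holds with $c_i=c$. Lemma 5 gives a scheme with rates $c+d_i\ge R_i$, and Lemma 4 shows that $p\mathcal Q_K$ is achievable with one switch.

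\subsection{Coding with Two Switches}

The converse is contained in Theorem 1. Let $R\in\mathcal P_{K,2}$ be rational, and put $d_i=(2R_i-1)_+$, $c_i=R_i-d_i$, and $D=\sum_id_i$. Order the users so that $d_1\ge\cdots\ge d_K$. By~\eqref{eq:ci} with $w=0$, we have $0\le c_i\le\min\{1-D,(1-d_i)/2\}$.

Each receiver will use a subinterval of $[0,1)$ of length $1/2$ and its complement, and so switch at most twice. Let $W_i$ be spanned by $md_i/2$ checks on each of these two sets. By~\eqref{eq:dual}, Lemma 5 applies once
\begin{equation}
 \dim W=mD,\qquad \dim W|_B\ge m\min\{1/2,\ D-d_i/2\}
 \label{eq:halves}
\end{equation}
for both port sets $B$ of each receiver $i$.

\paragraph{The case $D+d_1\le1$.}
Put $\theta_j=(d_1+\cdots+d_{j-1})/2$ for $1\le j\le K$. Extend the indices to all integers by $\theta_{j+K}=\theta_j+1/2$ and $d_{j+K}=d_j$. Then
\begin{equation}
 \theta_{j+1}-\theta_j\ge\tfrac12\max\{d_j,d_{j+1}\}\qquad\text{for all }j.
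 \label{eq:gaps}
\end{equation}
For $1\le j<K$ this follows from the ordering, and for $j=K$ from $D+d_1\le1$.

On the circle $\mathbb R/\Z$, let $\Gamma_j=[\theta_j,\theta_{j+K})$, with indices taken modulo $2K$. Receiver $i$ uses the complementary arcs $\Gamma_i$ and $\Gamma_{i+K}$, so each arc $\Gamma_j$ carries $md_j/2$ checks. Call the initial and final subarcs of $\Gamma_j$ of length $d_j/2$ its head and tail. By~\eqref{eq:gaps}, the head lies in $[\theta_j,\theta_{j+1})$ and the tail lies in $[\theta_{j+K-1},\theta_{j+K})$. Assigning every check to the head of its arc gives $\dim W=mD$.

Fix any of the $2K$ arcs, say $\Gamma_i$. For $i\le j<i+K$, the heads are disjoint and lie in $\Gamma_i$, and $\Gamma_j$ contains the part of $\Gamma_i$ after its head. Slide these assignments forward, preserving their order, until they fill a final segment of $\Gamma_i$ of length $D/2$. For $i-K<j<i$, the tails are disjoint and lie in $\Gamma_i$, and $\Gamma_j$ contains the part of $\Gamma_i$ before its tail. Assign these checks to their tails and slide them backward to fill an initial segment of length $(D-d_i)/2$. Every check remains within its support. Keeping one check at each slot where the segments overlap proves~\eqref{eq:halves}.

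\paragraph{The case $D+d_1>1$.}
If $d_2>0$, then~\eqref{eq:intro} with $\ell=2$ gives $2D-d_2\le1$, and hence $D+d_1\le1$. Therefore $d_2=0$ and $D=d_1\in(1/2,1]$. Receiver 1 uses $[0,1/2)$ and its complement, and all other receivers use $[1/4,3/4)$ and its complement. Only user 1 has checks, and~\eqref{eq:halves} is immediate for $i=1$. A port set of any other receiver meets each half of the block in $m/4$ slots. Each half carries $md_1/2>m/4$ checks, so the rank on that port set is $m/2$.

Thus~\eqref{eq:halves} holds in both cases. Lemmas 5 and 4 complete the proof of Theorem 2.\hfill$\square$

\section{Two-User Capacity under Symmetric Noise}

The constructions above apply to all symmetric noise, but Lemma 3 uses the fact that retained symbols are exact. For two users, that lemma can be avoided.

\stmt{Proposition 1 (Two users and symmetric noise).}
Let $K=2$, $L\ge2$, $0\le\epsilon<1$, and $r=L-\lfloor L\epsilon\rfloor$. Suppose both receivers have symmetric noise with the same law and capacity $C$. If $r\ge2$, then
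\begin{align}
 \mathcal C_{\rm fix}&=\{R\ge0:R_1+R_2\le C\},\qquad \mathcal C_{\rm act}=[0,C]^2,\\
 \mathcal C_{\rm ol}&=\{R\ge0:\ rR_1+(r-1)R_2\le rC,\ \ (r-1)R_1+rR_2\le rC\}.
 \label{eq:two}
\end{align}
If $r=1$, all three regions equal $[0,C]^2$.

\begin{proof}
Section~\ref{sec:rest} covers causal policies and the case $r=1$, and time division achieves the fixed-port region. The convex set $\mathcal P_{2,r}$ contains $(0,0)$, $(1,0)$, and $(0,1)$. By the proof of Corollary 1, it also contains the point with both coordinates $r/(2r-1)$. After scaling by $C$, these are the vertices of~\eqref{eq:two}, which is therefore achievable.

For the converses, apply Lemma 1 and condition all entropies on $T^n$. Let $\{i,j\}=\{1,2\}$, and let a subscript $B$ denote restriction to $B$. The function
\[
 \varphi(B)=I\bigl(U_j;(U_j\oplus Z)_B\bigr)=\En\bigl((U_j\oplus Z)_B\bigr)-|B|(1-C)
\]
is nonnegative and submodular. For $h\in\mathcal H$ and $A=A_{i,h}$, equation~\eqref{eq:near} gives
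\[
 \En(Y_i^h\mid M_i)=\En\bigl(Z_A,(U_j\oplus Z)_{A^\cc}\mid M_i\bigr)
 \ge n(1-C)+\varphi(A^\cc)-\lambda.
\]
Since $\En(Y_i^h)\le n$, it follows that
\begin{equation}
 k_i+\varphi(A_{i,h}^\cc)\lesssim nC.
 \label{eq:noisy}
\end{equation}
Given $M_i$, the output $Y_j^h$ is equivalent to $U_j\oplus Z$. Therefore
\[
 k_j\lesssim I(M_j;U_j\oplus Z\mid M_i)\le\varphi([n]).
\]
Summing~\eqref{eq:noisy} over $\mathcal H$ and applying~\eqref{eq:han} yields $rk_i+(r-1)k_j\lesssim rnC$. For fixed ports, some $A_{i,h}$ with $h\in\mathcal H$ is empty, and~\eqref{eq:noisy} gives $k_1+k_2\lesssim nC$.
\end{proof}

For $L=2$, $\epsilon<1/2$, and erasures, the constraints in~\eqref{eq:two} are $2R_1+R_2\le2p$ and $R_1+2R_2\le2p$. The erasure inner bound of~\cite{Meng} is thus exact.

\section{Conclusion}

For the binary port channel with one clean port, equiprobable states, and a common erasure probability, the fixed-port, open-loop, and causal regions are now determined for all numbers of users and ports and all error thresholds below one. With two ports and a threshold below $1/2$, causal observation exceeds the open-loop sum capacity by the factor $2-1/K$. The gain of 50\% found in~\cite{Meng} is the first member of a sequence that increases to 100\%. In the same setting, a second predetermined switch raises the sum capacity exactly when $K\ge3$, and further switches add nothing.

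Three questions remain outside these results. For $K\ge3$ and symmetric noise other than erasures, we have shown that $C\mathcal P_{K,r}$ is achievable but have not proved a matching converse. Receivers with unequal noise laws are not covered. Finally, for more than two ports, the effect of a small switching budget has not been determined.

\end{document}
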